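# Breaking the Curse of Rarity in Markov Chains with Large State Spaces via Pessimistic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting a rare event means estimating an exponentially small probability, or an exponentially long waiting time, to *relative* accuracy. Temporal difference learning does this with polynomially many transitions, but the known guarantee is tabular, asymptotic, and requires data that already cover every state. We give finite-sample guarantees on arbitrary state spaces, with no sampling distribution or importance function supplied. Suppose that an unknown combination of $d$ features approximates the value function within a factor $C$. Then $O(\kappa CdH^2/\varepsilon^2)$ simulated transitions give relative error $\varepsilon$, where $H$ is the length of a transition path and $\kappa$ is a one-step moment ratio. For methods that collect data before seeing the reward, this rate is optimal in all five parameters. For chains with $k$ given metastable cores, the cost grows by a factor $k^2$ and does not scale with the time spent in the cores. The algorithms loosely resemble the pessimistic roll-in that Gai and Shi (2026) introduced for robust Markov games.

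## 1 Introduction

Failures of reliable systems, extreme weather and molecular rearrangements are commonly modeled as rare events of a Markov chain. Their probabilities and waiting times are value functions, so predicting them is a policy evaluation problem.

The difficulty is that additive accuracy is uninformative. Direct simulation needs about $1/p$ trajectories to estimate a probability $p$ within a constant factor, and a single trajectory can remain in a metastable set for exponentially many steps. Borrowing a phrase from Liu and Feng (2024), we call this the *curse of rarity*.

Cheng and Weare (2024) showed that least-squares temporal difference learning (LSTD) escapes the curse on well-connected chains with $n$ states: its relative asymptotic variance is $O(n^3)$. Applications, however, have continuous or exponentially large state spaces and rely on a small basis of features (Thiede et al., 2019). The tabular analysis does not address the resulting approximation error. It also needs initial states spread over the whole space, and its authors observe exponential variance when these are drawn from the invariant law. In a large space, the states worth sampling are determined by the very value function we want to estimate. We therefore ask:

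> *Can rare events in a large state space be predicted to relative accuracy, from polynomially many transitions, given only features that approximate the value function?*

A similar circularity arises in robust Markov games, where the relevant states are visited by a worst-case kernel that depends on an unknown value function. Gai and Shi (2026) resolve it by steering the roll-in with a *pessimistic* value estimate and drawing the measured transition from the *nominal* kernel. This idea suggests an analogy for rare events, with the chain conditioned on the event playing the adversary. Our results are as follows, with the parameters defined in Section 3.

- **An optimal rate.** Relative error $\varepsilon$ costs $O(\kappa CdH^2/\varepsilon^2)$ transitions (Theorem 1). The approximation factor $C$ raises the cost but creates no error floor. A matching lower bound holds when data are collected before the reward is revealed (Theorem 2).
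- **Exponentially long time scales.** Given $k$ metastable cores, hitting probabilities and mean first passage times cost $O(k^2\kappa CdH^2/\varepsilon^2)$ transitions. Here $H$ counts only the travel time between cores (Theorem 3).
- **The whole value function.** Under exact linear realizability, we obtain relative accuracy at infinitely many states simultaneously (Theorem 4).

| Method | States | Knowledge of the value function | Guarantee |
|---|---|---|---|
| LSTD (Cheng and Weare, 2024) | $n$, finite | none, but all states are sampled | $n^3/\varepsilon^2$, asymptotic |
| Splitting (Dean and Dupuis, 2009) | Euclidean | a subsolution is given | subexponential, asymptotic |
| Adaptive importance sampling (Kollman et al., 1999) | finite | exactly linear, known kernel | converges for large enough batches |
| **Theorems 1 and 2** | arbitrary | linear within a factor $C$ | $\Theta(\kappa CdH^2/\varepsilon^2)$, reward-agnostic |
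| **Theorem 3** (metastable) | arbitrary | the same, between cores | $O(k^2\kappa CdH^2/\varepsilon^2)$ |

*Table 1: Guarantees for rare-event prediction.*

## 2 Related Work

**Splitting and importance sampling.** Particle methods are efficient when a good importance function is supplied (Dean and Dupuis, 2009; Cérou et al., 2011), which corresponds to $d=1$ below. Our martingale decomposition is standard in that literature. Weighted ensemble methods allocate particles among bins, which correspond to indicator features (Huber and Kim, 1996; Aristoff et al., 2023). Kollman et al. (1999) learn a change of measure under an exact linear model. Foster et al. (2025) obtain polynomial guarantees for finite-horizon KL-regularized control under an exact *log-linear* model, an assumption incomparable with ours.

**Compressing weighted point sets.** Our resampling scores are sensitivities in the sense of Langberg and Schulman (2010), and the bound on their sum is the classical Auerbach basis argument. Repeated compression of a particle cloud appears in Litterer and Lyons (2012). The closest algorithm is that of Bhattacharyya et al. (2026), who use repeated $\ell_1$ sparsification to compute total variation distances between explicitly given models. In our setting the kernel is unknown and the linear structure is only approximate.

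**Metastability.** Reducing a chain to its transitions between core sets is the basis of milestoning (Schütte et al., 2011). Hitting quantities of finite chains are known to be stable under entrywise relative perturbations (Freidlin and Wentzell, 1998; see also O'Cinneide, 1993). We show how to learn the exponentially small entries of the reduced chain at polynomial cost.

## 3 Problem Formulation

### 3.1 Background: rare-event prediction

Let $(X_t)$ be a Markov chain with unknown kernel $P$ on a measurable space $\mathcal S$, and write $Pg(s)=\mathbb E_s[g(X_1)]$. Fix a domain $D\subset\mathcal S$ with exit time $T=\min\{t\ge1:X_t\notin D\}$. For a reward $R:\mathcal S\to[0,1]$, the quantity to predict is
$$u(s)=\mathbb E_s\Big[\sum_{t=1}^TR(X_t)\Big],\qquad s\in D.$$
The choice $R=\mathbf 1_B$ with $B\subset D^c$ gives the probability of exiting through $B$. The choice $R\equiv1$ gives the mean first passage time. We assume $\sup_{s\in D}\mathbb E_sT<\infty$, but place no bound on its size.

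**Data collection.** A *local simulator* returns an independent sample from $P(\cdot\mid s)$, where $s$ is a given starting state or a state observed earlier. A *generative model* accepts any $s$. The cost is the number of calls.

**Excursions.** It is convenient to allow earlier stopping. For $G\subset D$, let $\sigma=\min\{t\ge1:X_t\notin G\}$. For $f:\mathcal S\to[0,1]$ and $s\in D$, define
$$V_f(s)=\mathbb E_s\Big[\sum_{t=1}^{\sigma}f(X_t)\Big],\qquad g_f=f+\mathbf 1_GV_f .$$
The Bellman equation reads $V_f=Pg_f$. When $G=D$, we have $V_R=u$.

### 3.2 Linear function approximation at relative scale

The learner knows a feature map $\phi:\mathcal S\to\mathbb R^d$. Let $\kappa,C\ge1$ and $b\in[0,1]$, and let $H\ge1$ be an integer.

**Definition 1 (Admissibility).** Given $G$, a function $f$ is *$(\kappa,C,H,b)$-admissible from $s_0\in D$* if the chain started at $s_0$ satisfies the following.

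- **(A1) No single step is rare.** For each $t\ge0$, almost surely on $\{t<\sigma\}$, we have $P(g_f^2)(X_t)\le\kappa V_f(X_t)^2$.
- **(A2) The features approximate the value.** There is an unknown seminorm $F$ on $\mathbb R^d$ such that, for each $t\ge1$,
$$V_f(X_t)\le F(\phi(X_t))\ \text{ a.s. on }\{t<\sigma\},\qquad \mathbb E_{s_0}[F(\phi(X_t));\,t<\sigma]\le CV_f(s_0).$$
- **(A3) Long paths contribute little.** $\mathbb E_{s_0}[V_f(X_H);\,H<\sigma]\le bV_f(s_0)$.

Condition (A1) holds with $\kappa=1/c$ for a discrete chain whose nonzero transition probabilities are at least $c$.

For (A3), suppose $\sup_{s\in D}\mathbb E_s\sigma\le\tau$. The survival probability then halves every $\lceil2\tau\rceil$ steps, so for $V_f(s_0)>0$ it suffices to take
$$H=\lceil2\tau\rceil\,\big\lceil\log_2\big(\tau/(bV_f(s_0))\big)\big\rceil. \tag{1}$$
Rarity thus enters only through a logarithm.

**Examples.** Condition (A2) holds with $F=|\langle\theta,\cdot\rangle|$ in each of the following cases.

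1. *Multiplicative approximation.* Some $\theta$ satisfies $V_f\le\langle\theta,\phi\rangle\le CV_f$ on $G$. This suffices because $\mathbb E_{s_0}[V_f(X_t);t<\sigma]\le V_f(s_0)$.
2. *Linear chains.* If $P(\cdot\mid s)=\phi(s)^\top\mu(\cdot)$, then every $V_f=Pg_f$ is linear and $C=1$.
3. *An unknown Lyapunov function.* Some $h=\langle\theta,\phi\rangle$ is nonnegative and satisfies $P(f+\mathbf 1_Gh)\le h$ on $G\cup\{s_0\}$. Iterating this inequality gives (A2) with $C=h(s_0)/V_f(s_0)$, so $h$ needs to be accurate only at $s_0$.
4. *Epidemics.* Consider a subcritical discrete-time contact process on $d$ vertices, with unknown transmission probabilities that are zero or at least $c$. Let $u(A)$ be the probability that the infected set $A$ ever infects a target vertex. Coupling the transmissions gives $\max_{i\in A}u(\{i\})\le u(A)\le\sum_{i\in A}u(\{i\})$. Hence $\phi(A)=\mathbf 1_A$ yields $C=d$ and $\kappa=d/c$, although there are $2^d$ states.

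## 4 Rare-Event Prediction with a Local Simulator

### 4.1 Algorithm Design

Consider a finite cloud of states $x_j$ with weights $w_j>0$. An ideal sampler would extend $x_j$ in proportion to its share $w_jV_f(x_j)/\sum_lw_lV_f(x_l)$ of the remaining risk. Since $V_f$ is unknown, we use the largest share that any linear value function could assign to it.

**Pessimistic shares.** With $z_j=w_j\phi(x_j)$, define
$$p_j=\max\Big\{\langle\theta,z_j\rangle:\ \theta\in\mathbb R^d,\ \sum_l|\langle\theta,z_l\rangle|\le1\Big\}. \tag{2}$$
This is a linear program. The next lemma says that being pessimistic about all particles at once costs only a factor $d$.

**Lemma 1.** We have $\sum_jp_j\le d$. Moreover, every seminorm $F$ satisfies $F(z_j)\le p_j\sum_lF(z_l)$ for all $j$.

**Algorithm 1: Pessimistic-Sampling$(s_0,G,H,N)$**

1. Set $\mathcal C_0=\{(s_0,1)\}$ and $\widehat\mu=0$.
2. For $t=0,\dots,H-1$, write $\mathcal C_t=\{(x_j,w_j)\}_j$ and do the following.
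   - *Pessimistic selection.* If $t=0$, put $\pi_1=1$. Otherwise compute (2) and put $\pi_j=p_j/\sum_lp_l$. If $\sum_lp_l=0$, leave all later clouds empty and go to step 3.
   - *Nominal transition.* Independently for $m=1,\dots,N$, draw $J_m\sim\pi$ and $y_m\sim P(\cdot\mid x_{J_m})$. Set $\omega_m=w_{J_m}/(N\pi_{J_m})$.
   - *Update.* Add $\sum_m\omega_m\delta_{y_m}$ to $\widehat\mu$. Let $\mathcal C_{t+1}$ be the list of pairs $(y_m,\omega_m)$ with $y_m\in G$.
3. Output $\widehat\mu$. The estimate of $V_f(s_0)$ is $\widehat V_f=\int f\,d\widehat\mu$.

The algorithm uses at most $NH$ transitions and at most $NH$ linear programs. It is *reward-agnostic*, since the sampling never consults $f$.

### 4.2 Theoretical Guarantees

**Theorem 1 (Upper bound).** If $f$ is $(\kappa,C,H,b)$-admissible from $s_0$, then
$$\mathbb E\big|\widehat V_f-V_f(s_0)\big|\le\Big(\sqrt{\frac{2\kappa CdH}{N}}+b\Big)V_f(s_0).$$
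In particular, let $\varepsilon\in(0,1)$, $b\le\varepsilon/8$ and $N=\lceil128\kappa CdH/\varepsilon^2\rceil$. Then $O(\kappa CdH^2/\varepsilon^2)$ transitions give relative error at most $\varepsilon$ with probability at least $3/4$.

The median of $O(\log(1/\delta))$ independent runs has success probability at least $1-\delta$.

**Theorem 2 (Lower bound).** Let $d\ge1$, $\kappa,C\ge2$, $H\ge2\log_2(Cd)$ and $0<\varepsilon\le1/8$. There are a finite state space, a domain $G=D$, a state $s_0$, features $\phi$, and a family of pairs $(P,R)$ with the following properties. In every pair, $R$ is $(\kappa,C,H,0)$-admissible from $s_0$ and some $\theta$ satisfies $u\le\langle\theta,\phi\rangle\le Cu$ on $D$.

Suppose an algorithm calls a generative model at most $n$ times and, for every pair, estimates $u(s_0)$ to relative error $\varepsilon$ with probability at least $3/4$.

1. If $R$ is revealed only after sampling, then $n\ge2^{-14}\kappa CdH^2/\varepsilon^2$.
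2. If $R$ is known in advance, then $n\ge2^{-11}\kappa H^2/\varepsilon^2$.

The proofs are in Appendices A and B.

**Optimality and the role of the path length.** The two theorems determine the reward-agnostic sample complexity up to a universal constant. For $d=1$ and $\kappa=C=2$, all nonzero transition probabilities in our construction are at least $1/4$, yet the cost grows as $H^2$. One therefore cannot simply replace the number of states by $d$ in the tabular bound.

**Technical insights.** Our scheme differs from that of Gai and Shi in two main ways. First, there is no adversarial environment to query, so resampling takes its place. Second, an additive confidence bonus would swamp an exponentially small value, so we apply pessimism to shares, which are scale-free. The features only decide where to simulate and never enter a Bellman backup. This is why the factor $C$ is paid once instead of compounding over $H$ steps.

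## 5 Rare-Event Prediction with Metastability

When transition paths get trapped, the horizon in Theorem 1 is exponentially long. We now remove this dependence.

### 5.1 Algorithm Design

We are given disjoint *cores* $K_1,\dots,K_k\subset D$ and starting states $s_i\in K_i$. Put $G=D\setminus\bigcup_iK_i$, so that an excursion ends when it enters a core or leaves $D$. Let $f_0=\mathbf 1_{D^c}$ and $f_j=\mathbf 1_{K_j}$ for $j\ge1$, and define
$$\mathcal T_i=\{f_j:0\le j\le k,\ j\ne i\}\cup\{R\}.$$

**Assumption 1.** For each $i\in[k]$, every $f\in\mathcal T_i$ is $(\kappa,C,H,b)$-admissible from $s_i$, and
$$e^{-\eta}V_f(s_i)\le V_f(s)\le e^{\eta}V_f(s_i)\qquad\text{for all }s\in K_i. \tag{3}$$

Singleton cores have $\eta=0$. More generally, (3) holds with a given $\eta\le1$ whenever $\chi^2(P(\cdot\mid s)\,\|\,P(\cdot\mid s_i))\le\eta^2/(4\kappa)$ on $K_i$. Indeed, Cauchy–Schwarz and (A1) then give $|V_f(s)-V_f(s_i)|\le\frac\eta2V_f(s_i)$.

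For a nonnegative array $a=(a_{ij})$ with $i\in[k]$ and $j\in\{0,\dots,k\}\setminus\{i\}$, define the $k\times k$ matrix
$$L(a)_{ii}=\sum_{0\le j\le k,\ j\ne i}a_{ij},\qquad L(a)_{ij}=-a_{ij}\quad(i\ne j).$$

**Algorithm 2: Core-Prediction**

1. Independently for each $i\in[k]$, run Pessimistic-Sampling$(s_i,G,H,N)$ to obtain $\widehat\mu_i$.
2. Set $\widehat a_{ij}=\int f_j\,d\widehat\mu_i$ for $j\ne i$, and $\widehat r_i=\int R\,d\widehat\mu_i$.
3. Output $\widehat u=L(\widehat a)^{-1}\widehat r$, or zero if the matrix is singular.

### 5.2 Theoretical Guarantees

**Theorem 3 (Metastable chains).** Let $\varepsilon\in(0,1)$, suppose Assumption 1 holds with $b\le\varepsilon/(48k)$, and take $N=\lceil4608\,k\kappa CdH/\varepsilon^2\rceil$. Algorithm 2 uses $O(k^2\kappa CdH^2/\varepsilon^2)$ transitions. For each $i$, with probability at least $3/4$,
$$(1-\varepsilon)e^{-2k\eta}u(s)\le\widehat u_i\le(1+\varepsilon)e^{2k\eta}u(s)\qquad\text{for all }s\in K_i.$$

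The proof is in Appendix C.

**Comparison to prior work.** By (1), $H$ is governed by the mean excursion time and the logarithm of the smallest nonzero $V_f(s_i)$. The exit time $T$ may be exponentially longer than the entire simulation.

For a chain with $n$ states and nonzero transition probabilities at least $c$, make every state of $D$ a core. Then $G=\emptyset$, and we may take $H=C=d=1$, $b=\eta=0$ and $\kappa=1/c$. Theorem 3 gives $O(n^2/(c\varepsilon^2))$ transitions. This is a finite-sample counterpart of the result of Cheng and Weare (2024) for this class, which contains their metastable examples. Their theorem also permits very small long-range transition probabilities, which this specialization does not.

**From one state to all states.** Call a routine a *$Q$-predictor on $E\subset D$* if, for every $s\in E$ and $\varepsilon'\in[\varepsilon/(8d),1)$, it estimates $u(s)$ to relative error $\varepsilon'$ with probability at least $3/4$ from at most $Q/\varepsilon'^2$ transitions.

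Theorem 1 gives $Q=O(\kappa CdH^2)$ when its hypotheses hold from every $s\in E$ at accuracy $\varepsilon/(8d)$. With $\eta=0$, Theorem 3 likewise gives $Q=O(k^2\kappa CdH^2)$ when $f_0,\dots,f_k,R$ are also admissible from every $s\in E$. For the latter, add a never-revisited copy of $s$ as an extra core.

**Theorem 4 (Uniform relative accuracy).** Suppose that on $E$ the features are bounded, $u=\langle\theta^\star,\phi\rangle$, and $0<u_{\min}\le u\le u_{\max}$ for known bounds. Let $J=\lceil\log_2(u_{\max}/u_{\min})\rceil$. Given a $Q$-predictor on $E$,
$$O\big(Qd^3(J+\varepsilon^{-2})\log(2d(J+1)/\delta)\big)$$
transitions suffice to find $\widehat\theta$ such that, with probability at least $1-\delta$,
$$|\langle\widehat\theta,\phi(s)\rangle-u(s)|\le\varepsilon u(s)\qquad\text{for all }s\in E.$$

The procedure, given in Appendix D, repeats an infinite-to-finite reduction like that of Gai and Shi on features rescaled by a pessimistic estimate of $u$. Running it requires approximate determinant maximization over $E$, which uses no samples.

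## 6 Conclusion

Polynomial sample complexity for rare-event prediction extends to general state spaces, and it tolerates both multiplicative approximation error and metastability. Pessimistic sampling attains the optimal reward-agnostic rate. We have not determined how much of the factor $Cd$ is necessary when the reward is known in advance, nor how to discover the cores from data.

## A Proof of Theorem 1

### A.1 Preliminaries: proof of Lemma 1

Let $W=\{(\langle\theta,z_l\rangle)_l:\theta\in\mathbb R^d\}$, a space of dimension $d'\le d$, and let $B$ be its $\ell_1$ unit ball. Then $p_j=\max_{y\in B}y_j$. If $d'=0$, every $z_j$ is zero and the lemma is trivial.

Otherwise, choose $y^1,\dots,y^{d'}\in B$ that maximize the absolute determinant in a fixed basis of $W$. By Cramer's rule, every $y\in B$ equals $\sum_ac_ay^a$ with $|c_a|\le1$. Hence $p_j\le\sum_a|y^a_j|$, and summing over $j$ gives $\sum_jp_j\le d'$.

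For the second claim, the Hahn–Banach theorem provides $\theta$ with $\langle\theta,z_j\rangle=F(z_j)$ and $|\langle\theta,z\rangle|\le F(z)$ for all $z$. By homogeneity of (2),
$$F(z_j)\le p_j\sum_l|\langle\theta,z_l\rangle|\le p_j\sum_lF(z_l).\qquad\square$$

### A.2 Proof pipeline

Write $V=V_f$, $g=g_f$, $v=V(s_0)$ and $\alpha=\kappa CdH/N$. Let $\mathcal F_t$ be the history of the first $t$ iterations.

**Step 1: the mean of the cloud.** For measurable $h\ge0$,
$$\mathbb E\Big[\sum_{(y,\omega)\in\mathcal C_{t+1}}\omega h(y)\,\Big|\,\mathcal F_t\Big]=\sum_{j:\pi_j>0}w_jP(\mathbf 1_Gh)(x_j)\le\sum_jw_jP(\mathbf 1_Gh)(x_j).$$
Induction on $t$ gives
$$\mathbb E\sum_{(x,w)\in\mathcal C_t}wh(x)\le\mathbb E_{s_0}[h(X_t);\,t<\sigma]. \tag{4}$$
The weights are positive. Applying (4) to the indicators of the exceptional sets therefore shows that the pointwise inequalities in (A1) and (A2) hold almost surely at every particle.

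**Step 2: a martingale.** Define
$$U_t=\sum_{(x,w)\in\mathcal C_t}wV(x),\qquad M_t=U_t+\int f\,d\widehat\mu_t,$$
where $\widehat\mu_t$ is the measure recorded in the first $t$ iterations. Then $M_0=v$, $0\le U_t\le M_t$ and $\widehat V_f=M_H-U_H$.

If $t\ge1$ and $p_j=0$, Lemma 1 and (A2) give $w_jV(x_j)\le F(z_j)=0$. So particles that cannot be selected contribute nothing to $U_t$, and early termination leaves $M_t$ constant. In an iteration that does sample,
$$M_{t+1}-M_t=\sum_{m=1}^N\omega_mg(y_m)-U_t.$$
Given $\mathcal F_t$, the summands are independent. Since $Pg=V$, each has mean $U_t/N$. Thus $(M_t)$ is a nonnegative martingale.

If $v=0$, it follows that $\widehat V_f=0$ almost surely. Assume $v>0$ from now on.

**Step 3: controlling the conditional variance.** Put $\Phi_0=v$, and $\Phi_t=\sum_jF(z_j)$ for $t\ge1$. By (4) and (A2), $\mathbb E\Phi_t\le Cv$. For $t\ge1$, Lemma 1 gives
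$$w_jV(x_j)\le F(z_j)\le p_j\Phi_t\le d\,\pi_j\Phi_t.$$
The bound $w_jV(x_j)\le d\,\pi_j\Phi_t$ also holds at $t=0$. Together with (A1), it yields
$$\operatorname{Var}(M_{t+1}\mid\mathcal F_t)\le\frac1N\sum_{j:\pi_j>0}\frac{w_j^2P(g^2)(x_j)}{\pi_j}\le\frac\kappa N\sum_{j:\pi_j>0}\frac{(w_jV(x_j))^2}{\pi_j}\le\frac{\kappa d}N\Phi_tM_t. \tag{5}$$

**Step 4: an entropy recursion.** We control only the first moment of $\Phi_t$, so we track entropy instead of variance. Let $\xi_t=M_t/v$, with the convention $0\log0=0$. On $\{M_t>0\}$, the inequality $\log y\le y-1$ and (5) give
$$\mathbb E[\xi_{t+1}\log\xi_{t+1}\mid\mathcal F_t]-\xi_t\log\xi_t=\mathbb E\Big[\xi_{t+1}\log\frac{\xi_{t+1}}{\xi_t}\,\Big|\,\mathcal F_t\Big]\le\frac{\operatorname{Var}(\xi_{t+1}\mid\mathcal F_t)}{\xi_t}\le\frac{\kappa d\,\Phi_t}{Nv}.$$
On $\{M_t=0\}$ the left side is zero. Taking expectations and summing over $t<H$, we obtain
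$$\mathbb E\xi_H=1,\qquad\mathbb E[\xi_H\log\xi_H]\le\alpha. \tag{6}$$

**Step 5: summing up.** Pinsker's inequality, applied to the probability measure with density $\xi_H$, gives $\mathbb E|\xi_H-1|\le\sqrt{2\alpha}$. By (4) and (A3), $\mathbb EU_H\le bv$, so
$$0\le\widehat V_f\le M_H,\qquad\mathbb E\widehat V_f\ge(1-b)v. \tag{7}$$
Therefore $\mathbb E|\widehat V_f-v|\le(\sqrt{2\alpha}+b)v$. For the stated $N$ and $b$ this is at most $\varepsilon v/4$, and Markov's inequality completes the proof. $\square$

## B Proof of Theorem 2

**Step 1: construction.** Let $d'$ and $C'$ be the largest powers of two with $d'\le d$ and $C'\le C/2$. Put $m=d'C'$ and $\ell=H-\log_2m$. Then $Cd/8\le m\le Cd/2$ and $\ell\ge H/2+1\ge2$.

From $s_0$, the chain descends a complete binary tree with $m$ leaves, choosing children uniformly. Leaf $c$ begins a *channel* of $\ell$ further transitions that ends at a state $e_c$. Under $P^0$, each channel transition advances with probability $p=1/\kappa$ and otherwise moves to a cemetery state. The domain $D$ contains every state except the cemetery and the $e_c$, so $T\le H$.

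The kernel $P^c$ differs from $P^0$ only on channel $c$. There the advance probability is $p(1+\gamma)$, where $(1+\gamma)^\ell=1+8\varepsilon$. Bernoulli's inequality gives $\gamma\le8\varepsilon/\ell\le1/2$, so $p(1+\gamma)\le3/4$.

Divide the channels into $d'$ groups of size $C'$. For $a\le d'$, let $\phi_a(s)$ be the $P^0$-probability of finishing at the end of a channel in group $a$. Set the remaining coordinates to zero. The reward $R_c$ equals $1$ at $e_c$, equals $1/C'$ at the other ends in the same group, and vanishes elsewhere. The family consists of all pairs $(P^0,R_c)$ and $(P^c,R_c)$.

**Step 2: admissibility.** Fix a channel $c$ in group $a$. Let $u^0$ and $u^c$ be the values of $R_c$ under the two kernels. On $D$ we have $u^0\le\phi_a\le C'u^0$ and $u^0\le u^c\le2u^0$. Both values therefore satisfy $u\le2\phi_a\le Cu$, which gives (A2).

Condition (A1) holds with constant $2$ at tree nodes, which have two equally likely successors. It holds with constant $1/p=\kappa$ on channels. Condition (A3) holds with $b=0$ because $T\le H$.

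**Step 3: separation.** We have $u^0(s_0)\le2p^\ell/m$ and $u^c(s_0)-u^0(s_0)=8\varepsilon p^\ell/m$. Hence $u^c(s_0)\ge(1+4\varepsilon)u^0(s_0)$.

Since $(1-\varepsilon)(1+4\varepsilon)>1+\varepsilon$, no output is accurate for both pairs. The two laws of the transcript, including the output, are thus at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

**Step 4: counting queries.** A query outside channel $c$ contributes no divergence. A query on it contributes
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p(1+\gamma))\big)\le\frac{p^2\gamma^2}{p(1+\gamma)(1-p(1+\gamma))}\le\frac{4\gamma^2}{\kappa}\le\frac{2^{10}\varepsilon^2}{\kappa H^2}.$$
By the chain rule, the expected number of queries on channel $c$ under $(P^0,R_c)$ is at least $2^{-11}\kappa H^2/\varepsilon^2$. This proves part 2.

If the reward is revealed after sampling, the law of the queries under $P^0$ does not depend on $c$. Summing over the $m\ge Cd/8$ channels proves part 1. $\square$

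## C Proof of Theorem 3

### C.1 Preliminaries

Let $Z\subset\{0,\dots,k\}$ contain $0$. A *$Z$-forest* is a map $h:\{0,\dots,k\}\setminus Z\to\{0,\dots,k\}$ whose iteration from any vertex ends in $Z$. Its weight is $\prod_{i\notin Z}a_{i,h(i)}$.

**Lemma 2 (Matrix forest theorem; Chaiken, 1982).** The determinant of $L(a)$ is the total weight of the $\{0\}$-forests. The $(i,l)$ entry of its adjugate is the total weight of the $\{0,l\}$-forests in which the iteration from $i$ ends at $l$. The last condition is automatic when $i=l$.

Put $\Delta(a)=\det L(a)$ and $\Delta_i(a,r)=\sum_l\operatorname{adj}(L(a))_{il}\,r_l$, and call $((a_{lj})_j,r_l)$ *row $l$*. Lemma 2 has two consequences.

- **(F1)** Both $\Delta$ and $\Delta_i$ are sums of monomials with nonnegative coefficients, and each monomial has exactly one factor from each of the $k$ rows.
- **(F2)** If $\Delta(a)>0$, then $L(a)^{-1}$ is entrywise nonnegative and $(L(a)^{-1}r)_i=\Delta_i/\Delta$.

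### C.2 Proof pipeline

Write $a_j(s)=V_{f_j}(s)$ and $r(s)=V_R(s)$. Thus $a_j(s)$ is the probability that the excursion ends in $K_j$, or outside $D$ when $j=0$. These probabilities sum to one. Set $a_{ij}=a_j(s_i)$ and $r_i=r(s_i)$.

**Step 1: invertibility.** Let $I$ be the set of $i\in[k]$ from which no path of positive entries $a_{ij}$ leads to $0$. For $i\in I$ and $j\notin I$ we have $a_{ij}=0$, so (3) gives $a_j=0$ throughout $K_i$.

A chain started in a core indexed by $I$ would then never leave $D$. Hence $I$ is empty. Shortest paths to $0$ form a $\{0\}$-forest of positive weight, so $\Delta(a)>0$. Define $u^\circ=L(a)^{-1}r$.

**Step 2: controlling the reduction error.** Let $\overline u_i=\sup_{K_i}u<\infty$ and $\overline u_0=0$. For $s\in K_i$, the strong Markov property at $\sigma$ gives $u(s)\le r(s)+\sum_ja_j(s)\overline u_j$. Equivalently,
$$u(s)-\overline u_i+\sum_{j\ne i}a_j(s)(\overline u_i-\overline u_j)\le r(s).$$

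For each $i$, take a sequence in $K_i$ along which $u\to\overline u_i$. Pass to a subsequence along which the bounded vector $((a_j)_{j\ne i},r)$ converges. The limits form arrays $(a',r')$ with $L(a')\overline u\le r'$. By (3), each entry is within a factor $e^\eta$ of the corresponding entry of $(a,r)$. Properties (F1) and (F2) now give
$$\overline u_i\le\frac{\Delta_i(a',r')}{\Delta(a')}\le e^{2k\eta}u^\circ_i.$$
The same argument with infima reverses the inequalities. Consequently,
$$e^{-2k\eta}u^\circ_i\le u(s)\le e^{2k\eta}u^\circ_i\qquad(s\in K_i). \tag{8}$$

**Step 3: controlling the statistical error.** Consider a monomial of $\Delta$ or $\Delta_i$, with true value $y$ and estimated value $\widehat y$. If $y=0$, one factor has true value zero, so $\widehat y=0$ almost surely.

Otherwise, form $\widetilde y$ by replacing each estimated factor with its terminal martingale value $M_H$ from Appendix A. By (F1), the $k$ factors come from independent runs. The entropies of independent mean-one factors add, so (6) gives
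$$\mathbb E\widetilde y=y,\qquad\mathbb E\big[(\widetilde y/y)\log(\widetilde y/y)\big]\le k\alpha,\qquad\text{where }\alpha=\kappa CdH/N.$$
By (7) and independence, $\widehat y\le\widetilde y$ and $\mathbb E\widehat y\ge(1-b)^ky\ge(1-kb)y$. Pinsker's inequality then yields
$$\mathbb E|\widehat y-y|\le\big(\sqrt{2k\alpha}+kb\big)y\le\frac{\varepsilon}{24}\,y.$$
All coefficients are nonnegative, so the same relative bound holds for $\Delta(\widehat a)$ and $\Delta_i(\widehat a,\widehat r)$.

**Step 4: summing up.** By Markov's inequality, each of these two polynomials has relative error above $\varepsilon/3$ with probability at most $1/8$. With probability at least $3/4$, their ratio $\widehat u_i$ therefore lies in $[(1-\varepsilon)u_i^\circ,(1+\varepsilon)u_i^\circ]$. Combining this with (8) proves the error bound. The number of transitions is at most $kNH$. $\square$

## D Proof of Theorem 4

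We may assume that $\phi(E)$ spans $\mathbb R^d$, since otherwise we work in its span. The procedure below requests $d(J+1)$ point estimates. Compute each as the median of $O(\log(2d(J+1)/\delta))$ fresh runs of the predictor. With probability at least $1-\delta$ all of them are accurate, and we work on this event.

**Step 1: one pessimistic design.** Suppose we know a bounded function $\overline u\ge u$ on $E$. The rescaled features $\psi=\phi/\overline u$ are bounded. Choose $x_1,\dots,x_d\in E$ for which $|\det(\psi(x_1),\dots,\psi(x_d))|$ is at least half of its supremum.

These points form an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). Indeed, by Cramer's rule, every $\psi(s)$ equals $\sum_ac_a\psi(x_a)$ with $|c_a|\le2$.

Obtain estimates $y_a$ of $u(x_a)$ with relative error $\varepsilon'$, and solve $\langle\widehat\theta,\phi(x_a)\rangle=y_a$ for $\widehat\theta$. For every $s\in E$,
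$$|\langle\widehat\theta,\phi(s)\rangle-u(s)|=\overline u(s)\Big|\sum_ac_a\frac{y_a-u(x_a)}{\overline u(x_a)}\Big|\le2d\varepsilon'\,\overline u(s). \tag{9}$$

**Step 2: tightening the pessimistic estimate.** Start from $\overline u_0\equiv u_{\max}$. Given $\overline u_j$, apply Step 1 with $\varepsilon'=1/(8d)$ and set
$$\overline u_{j+1}=\langle\widehat\theta,\phi\rangle+\overline u_j/4.$$
By (9), $u\le\overline u_{j+1}\le u+\overline u_j/2$. Induction gives $u\le\overline u_j\le2u+2^{-j}u_{\max}$, and hence $\overline u_J\le3u$.

**Step 3: the final round.** Apply Step 1 to $\overline u_J$ with $\varepsilon'=\varepsilon/(8d)$. By (9), the error is at most $3\varepsilon u/4$ throughout $E$.

Before the median amplification, each of the first $J$ rounds costs $O(Qd^3)$ transitions and the last costs $O(Qd^3/\varepsilon^2)$. Adding these costs gives the stated bound. $\square$
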